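\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tX}{\mathsf{X}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

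\title{Dimension-Free Convergence of Preconditioned\\ Regularized Wasserstein Proximal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preconditioned backward regularized Wasserstein proximal sampler in the form used in high dimensions: finitely many particles, discrete time, and Laplace-approximated normalizing constants. The targets are smooth log-Lipschitz perturbations of a Gaussian, and may be multimodal. For an explicit preconditioner, every stable equilibrium of the particles determines a Gaussian mixture that is close to the target in Fisher information and KL divergence. The number of particles required depends on the spectrum of the perturbation, and not on the ambient dimension. For analytic potentials, the noise-free iteration converges to such an equilibrium from almost every initialization. With $m$ observations, the observed coordinates of the $N$ particles have Wasserstein error $\mathcal{O}(N^{-1/(m+C)})$ for a universal $C$, while no $N$ points can beat the order $N^{-1/m}$. Adding arbitrarily small perturbations gives an iteration count that is polylogarithmic in the dimension. Without preconditioning, the same task can require exponentially many particles at every temperature. The proof rests on an exact identity between a weighted Laplacian of the particle energy and a relative Fisher information.
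\end{abstract}

\section{Introduction}
Many problems in Bayesian inference ask for samples from a Gibbs distribution of the form
\begin{equation}\label{eq:target}
\pi(x)\propto\exp(-V(x)),\qquad V(x)=\tfrac12x^\top\Sigma^{-1}x+f(Ax),
\end{equation}
where $\gN(0,\Sigma)$ is a Gaussian reference measure on $\R^d$, $A\in\R^{m\times d}$, and $f$ need not be convex. In inverse problems, $d$ is the size of a discretization and can be arbitrarily large \cite{stuart}. A sampler should then keep its accuracy as $d\to\infty$. This is known for certain Markov chains \cite{hairer} and for importance sampling \cite{agapiou}.

Noise-free methods replace the Brownian motion in Langevin dynamics by a repulsion between particles. The backward regularized Wasserstein proximal (BRWP) method \cite{brwp} derives this repulsion from the kernel formula of \cite{kernel}. Tan, Osher and Li \cite{pbrwp} introduce a preconditioned version (PBRWP), whose interaction is a self-attention block. The convergence theorems of \cite{brwp,pbrwp,arwp} treat Gaussian targets and initial laws in the infinite-particle limit. Han, Osher and Li \cite{han} treat strongly log-concave targets, again at the level of densities, assuming uniform bounds along the iteration. The error caused by finitely many particles is left open in \cite{pbrwp}. The issue is most serious in high dimensions, where the particles are observed to collapse, and \cite{pbrwp} proposes a heuristic change of temperature in response.

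Similar collapse occurs for Stein variational gradient descent (SVGD) \cite{ba}. One remedy is to move particles only within a likelihood-informed subspace \cite{psvgd,pwgd}, where the error of the projection can be bounded \cite{zahm}. Another is to formulate the method in function space \cite{jia}. Finite-particle rates are known for SVGD in kernel Stein discrepancy \cite{banerjee}, and for regularized SVGD in Fisher information \cite{he}. For velocities given by the score of a kernel density estimate, \cite{drifting} obtains a conditional rate $N^{-1/(d+4)}$. These results do not cover BRWP.

In this work, we show that the preconditioner controls how many particles are needed, and that the choice
\begin{equation}\label{eq:M}
M=(A^\top A+T\Sigma^{-1})^{-1}
\end{equation}
makes this number independent of $d$. Here $T$ is the regularization parameter. A matrix of the same form is used for acceleration in the deconvolution experiment of \cite{pbrwp}. It satisfies the condition $TM\preceq\Sigma$ found there for inverting the proximal operator, with equality in the directions that $A$ does not see. The contributions are the following.
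\begin{enumerate}
\item In Section~\ref{sec:structure}, we show that the iteration descends an energy, and converges to a stable equilibrium from almost every initialization. We then express the Fisher information of an explicit Gaussian mixture through the first two derivatives of this energy.
\item In Section~\ref{sec:main}, we prove that every stable equilibrium approximates $\pi$, with a dimension-free number of particles (Theorem~\ref{thm:main}). We assume no convexity, no warm start and no bounds on the iterates. For $m$ observations, the resulting rate is $N^{-1/(m+C)}$, against the optimal $N^{-1/m}$.
\item In Section~\ref{ssec:count}, we bound the number of iterations when arbitrarily small perturbations are allowed. In Section~\ref{ssec:collapse}, we give a target for which the choice $M=I$ collapses the observed marginal to a point unless $N$ is exponential in $d$.
\end{enumerate}
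The longer proofs are in the appendix.

\section{Background and Notation}
This section recalls the iteration and fixes the class of targets. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|x\|_M^2=x^\top M^{-1}x$. The letters $C,c$ denote positive universal constants that may change between lines. The Wasserstein-1 distance is $\gW_1$.

For a configuration $\tX=(x_1,\dots,x_N)$ and a step-size $\eta$, PBRWP with the Laplace approximation \cite{pbrwp} is the map $\Psi:\tX\mapsto\tX^+$ given by
\begin{equation}\label{eq:iter}
x_i^+=x_i-\frac\eta2M\nabla V(x_i)+\frac{\eta}{2T}\sum_{j=1}^NP_{ij}(x_i-x_j),
\end{equation}
where $P$ is the row-wise softmax of
\[
W_{ij}=-\beta\frac{\|x_i-x_j\|_M^2}{4T}+\frac\beta2V(x_j).
\]
Outside Section~\ref{ssec:collapse}, we take $\beta=1$, $0<T\le1/2$, and $M$ as in \eqref{eq:M}, and we make the following assumption.

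\begin{assumption}\label{ass}
The function $f$ is $\mathcal C^4$ with $f(0)=0$, and its derivatives of orders one to four have operator norm at most $1$.
\end{assumption}

Any bound $\lambda>1$ reduces to this case on replacing $(f,A)$ by $(f(\cdot/\lambda),\lambda A)$. Examples include logistic and Student-$t$ regression, finite Gaussian mixtures with a common covariance, and inverse problems with Gaussian noise whose forward map is bounded along with four derivatives. A convex quadratic data term can be absorbed into the reference Gaussian. The choice $A=I$ with $\Tr\Sigma$ bounded is the usual function space setting.

Let $h_1\ge\dots\ge h_d\ge0$ be the eigenvalues of $H=\Sigma^{1/2}A^\top A\Sigma^{1/2}$. Our bounds involve
\begin{equation}\label{eq:params}
L=1+\Tr H,\qquad \eps=T+\sum_l\frac{Th_l}{T+h_l},\qquad r=\min\Big\{n\ge0:\sum_{l>n}h_l\le T^4\Big\}.
\end{equation}
Suppose that $(h_l)$ is dominated by a fixed summable sequence as $d$ varies. Then $L$, $r$ and $\det(I+H/T)$ are bounded independently of $d$, and $\eps\to0$ as $T\to0$, uniformly in $d$.

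The iteration commutes with linear changes of variables. We therefore work in whitened coordinates, in which $\Sigma=I$ and $H=A^\top A=\diag(h_l)$. We put
\[
\Phi(x)=f(Ax),\qquad S=TM=(I+H/T)^{-1}=\diag(s_l).
\]
Then $|\partial_l\Phi|^2\le h_l$, $|\partial_l^2\Phi|\le h_l$, $HS=T(I-S)$ and $\eps=T+\Tr(HS)$. Moreover,
\begin{equation}\label{eq:basic}
\tfrac TLI\preceq S\preceq I,\qquad \pm\nabla^2V\preceq S^{-1},\qquad \tfrac14|x|^2-L\le V(x)\le|x|^2+L .
\end{equation}

In these coordinates, let $\gI_\pi(\rho)=\int|\nabla\log(\rho/\pi)|^2\rho$ be the relative Fisher information. Let $C_\pi$ be the least constant in the log-Sobolev inequality $\KL(\rho\|\pi)\le\frac12C_\pi\gI_\pi(\rho)$. By \cite[Thm.~1.4]{brigati}, perturbing the standard Gaussian by a $\lambda$-Lipschitz potential gives the image of that Gaussian under an $\exp(\lambda^2/2+2\lambda)$-Lipschitz map. Hence
\[
C_\pi\le\exp\big(h_1+4\sqrt{h_1}\big),
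\]
which is independent of $d$. For convex $f$, one has $C_\pi\le1$.

\section{Variational Structure of the Iteration}\label{sec:structure}
We first write \eqref{eq:iter} as a descent method. Define
\[
k(x,y)=\exp\Big(\frac{V(x)+V(y)}2-\frac{\|x-y\|_S^2}4\Big),\qquad F(\tX)=\log\sum_{i,j}k(x_i,x_j).
\]
Up to a constant, $F$ is the logarithm of the mollified interaction energy of \cite{mied}, with an anisotropic Gaussian mollifier. That work proves consistency of global minimizers on compact domains of fixed dimension. Set
\[
Q_{ij}=e^{-F}k(x_i,x_j),\qquad \nu_i=\sum_jQ_{ij},\qquad \zeta_i=\nabla V(x_i)-S^{-1}\sum_jP_{ij}(x_i-x_j).
\]
Then $P_{ij}=Q_{ij}/\nu_i$, and differentiating gives $\nabla_{x_i}F=\nu_i\zeta_i$. With $\alpha=\eta/(2T)$, the iteration reads
\begin{equation}\label{eq:grad}
x_i^+=x_i-\alpha S\zeta_i,\qquad\text{or}\qquad \Psi(\tX)=\tX-\gG(\tX)\nabla F(\tX),\quad \gG=\alpha\diag(S/\nu_i).
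\end{equation}
This is the weighted gradient structure known for softmax attention flows \cite{geshkovski}.

\begin{definition}
A configuration is a \emph{stable equilibrium} if $\nabla F=0$ and $\nabla^2F\succeq0$. It is \emph{nearly stable} if $\max_i|\zeta_i|\le N^{-1}$ and $\nabla^2F\succeq-N^{-2}I$.
\end{definition}

\begin{proposition}\label{prop:conv}
There is a universal $c_0>0$ with the following property. Let $f$ be real analytic, let $R>0$, and put $\Omega=R^2+L+\log N$. If $0<\eta\le c_0T/\Omega$, then for Lebesgue almost every initialization with $\max_i|x_i|\le R$, the iterates converge to a stable equilibrium.
\end{proposition}
\begin{proof}
This combines a descent estimate with the results of \cite{absil,shub}. See Appendix~\ref{app:conv}.
\end{proof}

\subsection{A Fisher information identity}
The energy is not convex, so we must understand all of its stable equilibria. Fix a configuration, draw a pair $(i,j)$ from $Q$, and put $X=x_i$, $Y=x_j$ and $\bar X=(X+Y)/2$. The pair $(X,Y)$ is exchangeable, and
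\begin{equation}\label{eq:pair}
\E[X-Y\mid i]=S(\nabla V(X)-\zeta_i).
\end{equation}
Introduce the diagonal matrices
\[
D=(I-S/2)^{1/2},\qquad \Lambda=\tfrac12SD^{-2},\qquad \Theta=I-\Lambda=(I-S)D^{-2}.
\]

\begin{definition}
The \emph{midpoint mixture} of a configuration is
\begin{equation}\label{eq:q}
q=\sum_{i,j}Q_{ij}\,\gN\Big(D^{-1}\frac{x_i+x_j}2,\ \Lambda\Big).
\end{equation}
\end{definition}
Its weights come from the interaction matrix that \eqref{eq:iter} already computes. Its components are narrow in directions with $h_l\gg T$, and have nearly the reference variance in directions with $h_l\ll T$.

We first show that $q$ has an explicit square root. Let $\gamma$ be the standard Gaussian density, let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$, and define
\[
\phi_x(z)=\frac{\gN(z;Dx,S)}{\gamma(z)},\qquad \chi_x=e^{\Phi(x)/2}\phi_x,\qquad g=\sum_i\chi_{x_i}.
\]
We have $2S^{-1}-I=\Lambda^{-1}$ and
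\[
\tfrac14\|x+y\|_S^2-\tfrac12\|Dx\|_S^2-\tfrac12\|Dy\|_S^2=\tfrac14\big(|x|^2+|y|^2-\|x-y\|_S^2\big).
\]
Completing the square in $z$ therefore gives a form of Mehler's formula,
\begin{equation}\label{eq:product}
\chi_x(z)\chi_y(z)\gamma(z)=\kappa\,k(x,y)\,\gN\Big(z;D^{-1}\frac{x+y}2,\Lambda\Big),\qquad \kappa=\det\big(S(2I-S)\big)^{-1/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:feature}
\langle\chi_x,\chi_y\rangle_\gamma=\kappa k(x,y),\qquad \|g\|_\gamma^2=\kappa e^F,\qquad q=g^2\gamma/\|g\|_\gamma^2 .
\end{equation}

Next we exchange derivatives in $x$ for derivatives in $z$:
\begin{equation}\label{eq:intertwine}
\big(\Tr(\Theta\nabla_x^2)-x\cdot\nabla_x\big)\phi_x(z)=(\Delta_z-z\cdot\nabla_z)\phi_x(z).
\end{equation}
It suffices to check this in one dimension. With $u=(z-Dx)/S$, both sides then equal $[(1-S)(u^2-S^{-1})-Dxu]\phi_x(z)$. To include the factor $e^{\Phi/2}$, define
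\[
\gL=\Tr(\Theta\nabla^2)-(x+\Theta\nabla\Phi)\cdot\nabla,\qquad
U_K=\tfrac14\nabla\Phi^\top K\nabla\Phi-\tfrac12\Tr(K\nabla^2\Phi)+\tfrac12x\cdot\nabla\Phi
\]
for $K\in\{\Theta,I\}$, and let $\gL_i$ denote $\gL$ acting on $x_i$. The product rule and \eqref{eq:intertwine} yield
\begin{equation}\label{eq:Lchi}
\gL\chi_x=(\Delta_z-z\cdot\nabla_z)\chi_x-U_\Theta(x)\chi_x.
\end{equation}

\begin{proposition}\label{prop:identity}
For every configuration, with $Z\sim q$,
\begin{equation}\label{eq:identity}
\begin{split}
\gI_\pi(q)={}&-2e^{-F}\sum_i\gL_ie^F+4\big(\E U_I(Z)-\E U_\Theta(X)\big)\\
&+\E\Big[\mathbf 1_{i=j}\big(2\Tr(\Theta S^{-1})+\nabla V(X)^\top\Theta\nabla V(X)\big)\Big].
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
By the product rule,
\[
\sum_i\gL_i\|g\|_\gamma^2=2\sum_i\langle g,\gL\chi_{x_i}\rangle_\gamma+2\sum_{i,l}\Theta_{ll}\|\partial_l\chi_{x_i}\|_\gamma^2,
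\]
where $\partial_l$ acts on the particle position. By \eqref{eq:Lchi} and Gaussian integration by parts, the first sum is $-\|\nabla g\|_\gamma^2-\|g\|_\gamma^2\,\E U_\Theta(X)$. Differentiating \eqref{eq:feature} once in each of $x$ and $y$ gives
\[
\|\partial_l\chi_x\|_\gamma^2=\kappa k(x,x)\Big(\frac1{2s_l}+\frac14(\partial_lV(x))^2\Big).
\]
Dividing by $\|g\|_\gamma^2=\kappa e^F$, we obtain
\[
e^{-F}\sum_i\gL_ie^F=-2\frac{\|\nabla g\|_\gamma^2}{\|g\|_\gamma^2}-2\E U_\Theta(X)+\E\Big[\mathbf 1_{i=j}\big(\Tr(\Theta S^{-1})+\tfrac12\nabla V(X)^\top\Theta\nabla V(X)\big)\Big].
\]
On the other hand, $\nabla\log(q/\pi)=2\nabla g/g+\nabla\Phi$. Expanding the square and integrating the cross term by parts gives
\[
\gI_\pi(q)=4\frac{\|\nabla g\|_\gamma^2}{\|g\|_\gamma^2}+4\E U_I(Z).
\]
The last two displays imply \eqref{eq:identity}.
\end{proof}

The first term of \eqref{eq:identity} is nonpositive at a stable equilibrium. The second is a bias, and the third comes from the attention that particles pay to themselves. The Fisher information involves all $d$ directions, but the trace in the third term satisfies $\Tr(\Theta S^{-1})\le2\Tr(H)/T$. This is the purpose of the preconditioner \eqref{eq:M}.

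\section{Dimension-Free Analysis}\label{sec:main}
We can now state the main result, in terms of the quantities \eqref{eq:params}.

\begin{theorem}\label{thm:main}
There are universal constants $C_0,C$ such that the following holds. Let $V$ satisfy Assumption~\ref{ass}, let $0<T\le1/2$, let $M$ be given by \eqref{eq:M}, and suppose that
\begin{equation}\label{eq:N}
N\ge e^{C_0(L+r)}\,T^{-C_0}\det(I+H/T)^{1/2}.
\end{equation}
Then the midpoint mixture of every nearly stable configuration satisfies
\begin{equation}\label{eq:fisher}
\gI_\pi(q)\le CL^2\eps,\qquad \KL(q\|\pi)\le CC_\pi L^2\eps.
\end{equation}
The particles themselves, with equal weights, satisfy
\begin{equation}\label{eq:W1}
\gW_1\Big(\frac1N\sum_{i=1}^N\delta_{Ax_i},\ A_\#\pi\Big)\le CL^2\sqrt{(1+C_\pi)\eps}
\end{equation}
whenever the right side is at most $1$.

If in addition $f$ is real analytic and $0<\eta\le c_0T/(R^2+L+\log N)$, then from almost every initialization with $\max_i|x_i|\le R$, the iteration \eqref{eq:iter} converges to a configuration with these properties.
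\end{theorem}
\begin{proof}[Proof sketch]
Relation \eqref{eq:pair} and positive definiteness of the Gaussian kernel show that $X$ is sub-Gaussian, uniformly in $d$ and $N$. This controls the bias in \eqref{eq:identity}. A second use of positive definiteness shows that $\Prob(i=j)\le CLT^2$, which controls the last term. The square root in \eqref{eq:feature} then transfers the estimate to the unweighted particles. The final claim follows from Proposition~\ref{prop:conv}. Appendix~\ref{app:main} contains the full proof.
\end{proof}

Thus, if the spectrum is dominated by a fixed summable sequence, any prescribed accuracy is reached by a single choice of $(T,N,\eta,R)$ in all dimensions. The KL bound concerns the full $d$-dimensional law. Some initializations have to be excluded, since coinciding particles never separate.

\begin{corollary}\label{cor:rate}
Let $A$ have rank $m$. There are $K_1,K_2$, depending only on $m$ and an upper bound for $L$, such that for $N\ge K_2$ and $T=K_1N^{-2/(m+2C_0)}$, every nearly stable configuration satisfies
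\[
\sqrt{\KL(q\|\pi)}+\gW_1\Big(\frac1N\sum_i\delta_{Ax_i},A_\#\pi\Big)\le K_2N^{-1/(m+2C_0)}.
\]
Conversely, every probability measure with $N$ atoms is at $\gW_1$ distance at least $c'N^{-1/m}$ from $A_\#\pi$, where $c'>0$ depends only on $A_\#\pi$.
\end{corollary}
\begin{proof}
We have $r\le m$, $\eps\le(m+1)T$ and $\det(I+H/T)\le(L/T)^m$, so Theorem~\ref{thm:main} gives the upper bound. Since $A_\#\pi$ has a density on $\R^m$, any $N$ balls of radius $2c'N^{-1/m}$ carry at most half of its mass when $c'$ is small. The remaining mass must travel at least that radius.
\end{proof}

\subsection{Iteration count}\label{ssec:count}
Theorem~\ref{thm:main} does not bound the time spent near saddle points. We obtain such a bound by allowing occasional perturbations, following the idea of \cite{jin}.

A \emph{round} starts from a configuration $\bar\tX$, adds an independent vector that is uniform on the ball of radius $\sigma$ in $\R^{dN}$, and performs $n$ steps of \eqref{eq:iter}. If the final energy is at most $F(\bar\tX)-\vartheta$, the next round starts from the final iterate. Otherwise, the procedure stops and returns $\bar\tX$.

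\begin{theorem}\label{thm:count}
Suppose that Assumption~\ref{ass} and \eqref{eq:N} hold, and that initially $\max_i|x_i|^2\le\log N$. Let $\eta=c_0T/(L+2\log N)$. There is a universal $C$ such that, for every $0<\sigma\le(Nd)^{-C}$ and $n,\vartheta$ as in \eqref{eq:round}, the procedure stops within
\[
N^C\log^4(1/\sigma)
\]
iterations. With probability at least $1-\sigma$, its output is nearly stable, so Theorem~\ref{thm:main} applies to it.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count}. Analyticity of $f$ is not used.
\end{proof}

\subsection{The need for preconditioning}\label{ssec:collapse}
We finally show that tuning $\beta$ cannot replace the preconditioner. For general $M$ and $\beta$, stable equilibria are defined as before, with $S=TM$ and with $k^\beta$ in place of $k$.

\begin{proposition}\label{prop:collapse}
Let $V(x)=\frac12x^\top\Sigma^{-1}x$ with $\Sigma=\diag(\frac12,1,\dots,1)$. Let $M=I$, $0<T\le1$ and $\beta>0$. If
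\[
d>1+20\log(eN^2/T),
\]
then at every stable equilibrium, the first coordinate of every particle is zero.
\end{proposition}
\begin{proof}
Otherwise, shearing the first coordinate into one of the others decreases the energy. See Appendix~\ref{app:collapse}.
\end{proof}

For the same target, take $f=0$ and let $A$ select the first coordinate. Theorem~\ref{thm:main} then recovers the first marginal with a number of particles independent of $d$.

\begin{remark}
For any quadratic $V$ and any $M$, identity \eqref{eq:budget} below gives $x_i^\top\Sigma^{-1}x_i\le4\beta^{-1}\log N$ at every equilibrium. Under $\gN(0,\Sigma)$, this quantity has mean $d$. A bounded number of particles therefore cannot reproduce the variance in all directions at $\beta=1$. This is why \eqref{eq:W1} concerns $Ax$, while the mixture $q$ supplies the remaining variance.
\end{remark}

\section{Conclusion}
We have proved a global convergence theorem for the finite-particle, discrete-time PBRWP iteration with the Laplace approximation, for a class of non-log-concave targets. With the preconditioner \eqref{eq:M}, neither the number of particles nor the step-size depends on the ambient dimension, and no change of temperature is needed.

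The particle count is still exponential in $L$ and in the numerical rank $r$. By Corollary~\ref{cor:rate}, the exponent of the Wasserstein rate must depend on the rank. The constants are not optimized, and we do not claim a computational advantage over Markov chain methods. Two questions are not settled here. One is a polynomial iteration count with no perturbations at all. The other is the iteration with exact normalizing constants, for which the gradient structure \eqref{eq:grad} is not available.

\appendix
\section{Proof of the Main Theorem}\label{app:main}
Fix a nearly stable configuration. Taking $C_0\ge4$ in \eqref{eq:N} ensures that
\begin{equation}\label{eq:Nlarge}
\log N\ge L,\qquad N\ge L/T,\qquad N\ge T^{-4}.
\end{equation}
The constants $C$ below do not depend on $C_0$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, applied to the Euclidean length in the case of a vector. For $K=\diag(K_l)\succeq0$ and arbitrary random variables $\xi_l$, convexity of the exponential gives
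\begin{equation}\label{eq:convex}
\Big\|\Big(\sum_lK_l\xi_l^2\Big)^{1/2}\Big\|_{\psi_2}\le\sqrt{\Tr K}\,\max_l\|\xi_l\|_{\psi_2}.
\end{equation}

\subsection{Moment estimates}
The next proof uses an exchangeable pair to differentiate a moment generating function, as in \cite{chatterjee}.

\begin{lemma}\label{lem:moments}
For every unit vector $u$, every $t\ge0$ and every diagonal $K\succeq0$,
\begin{gather}
\Prob(u\cdot X>2\sqrt L+t)\le e^{-t^2/4},\label{eq:tail}\\
\|K^{1/2}X\|_{\psi_2}\le C\sqrt{L\Tr K},\qquad \E e^{|AX|}\le e^{CL},\qquad \|A(X-Y)\|_{\psi_2}\le C\sqrt\eps,\label{eq:moments}\\
\E\big[(|X|+\sqrt L)|\zeta_i|\big]\le CT^2.\label{eq:residual}
\end{gather}
\end{lemma}
\begin{proof}
Let $G(z)=e^{-\|z\|_S^2/4}$. For real numbers $b_i$, the function $z\mapsto\sum_{i,j}b_ib_jG(x_i-x_j-z)$ has a nonnegative Fourier transform, so it is maximal at $z=0$. Also, $e^{\theta\cdot z}G(z)=e^{\theta^\top S\theta}G(z-2S\theta)$. Choosing $b_i=e^{(V(x_i)+v\cdot x_i)/2}$, we get for all $v,\theta\in\R^d$
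\begin{equation}\label{eq:tilt}
\E e^{v\cdot\bar X+\theta\cdot(X-Y)}\le e^{\theta^\top S\theta}\,\E e^{v\cdot\bar X}.
\end{equation}
Fix $v$, and let $a(t)=\log\E e^{v\cdot\bar X+tv\cdot(X-Y)}-\log\E e^{v\cdot\bar X}$. This function is convex, and it is even by exchangeability. Hence $0\le a(t)\le t^2v^\top Sv$, and
\[
\frac{\E[e^{v\cdot X}v\cdot(X-Y)]}{\E e^{v\cdot X}}=a'(\tfrac12)\le2\big(a(1)-a(\tfrac12)\big)\le2v^\top Sv.
\]
Put $\psi(v)=\log\E e^{v\cdot X}$, and evaluate the left side using \eqref{eq:pair}. Since $|\partial_l\Phi|\le\sqrt{h_l}$ and $|\zeta_i|\le1/N$,
\[
Sv\cdot\nabla\psi(v)\le2v^\top Sv+\sum_ls_l\sqrt{h_l}\,|v_l|+|v|/N.
\]
We integrate along the curve $v(t)=e^{-tS}v$, using $S\succeq(T/L)I$:
\[
\psi(v)=\int_0^\infty Sv(t)\cdot\nabla\psi(v(t))\dd t\le|v|^2+\sum_l\sqrt{h_l}\,|v_l|+\frac{L}{TN}|v|\le|v|^2+2\sqrt L\,|v|.
\]
Chernoff's bound gives \eqref{eq:tail}.

In particular, $|X_l|\le2\sqrt L+\xi_l$ with $\|\xi_l\|_{\psi_2}\le C$. By \eqref{eq:convex}, $|K^{1/2}X|$ is at most $2\sqrt{L\Tr K}$ plus a variable of sub-Gaussian norm at most $C\sqrt{\Tr K}$. This proves the first bound in \eqref{eq:moments}, and the second on taking $K=H$. The case $v=0$ of \eqref{eq:tilt} gives $\|X_l-Y_l\|_{\psi_2}\le C\sqrt{s_l}$. The third bound then follows from \eqref{eq:convex} with $K=HS$.

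Finally, $F=\E\log k(X,Y)-\sum_{i,j}Q_{ij}\log Q_{ij}$, and the entropy of $Q$ is at most $2\log N$. Exchangeability and \eqref{eq:pair} give $\E\|X-Y\|_S^2=2\E[X\cdot(\nabla V(X)-\zeta_i)]$. Since $k(x,x)=e^{V(x)}$, any configuration satisfies
\begin{equation}\label{eq:budget}
\max_iV(x_i)\le F\le2\log N+\E\big[V(X)-\tfrac12X\cdot(\nabla V(X)-\zeta_i)\big].
\end{equation}
The quadratic part of $V$ cancels in this expectation, which is therefore at most $\frac32\E|AX|+\max_i|x_i|$. Using \eqref{eq:basic} and $\E|AX|\le CL\le C\log N$, we conclude that $\max_i|x_i|^2\le C\log N$. The left side of \eqref{eq:residual} is thus at most $C\sqrt{\log N}/N\le CT^2$.
\end{proof}

\subsection{Self-interaction}
For numbers $t_1,\dots,t_N\ge0$, \eqref{eq:feature} and exchangeability give
\begin{equation}\label{eq:transfer}
\Big\|\sum_it_i\chi_{x_i}\Big\|_\gamma^2=\|g\|_\gamma^2\,\E[t_it_j]\le\|g\|_\gamma^2\,\E[t_i^2].
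\end{equation}

\begin{lemma}\label{lem:diag}
If $C_0$ is large enough, then $\Prob(i=j)\le CLT^2$.
\end{lemma}
\begin{proof}
Write $x=x'+x''$, where $x'$ is the projection onto the first $r$ coordinates. We treat the two parts in turn.

\textbf{Trailing coordinates.} Let $\tau(x,y)=\frac12(x'')^\top S^{-1}y''$. For a suitable function $b$,
\[
k(x,y)\big(1-e^{-\tau(x,y)}\big)=b(x)b(y)\,e^{(x')^\top S^{-1}y'/2}\big(e^{\tau(x,y)}-1\big).
\]
This kernel is positive semidefinite, by the exponential series and the Schur product theorem. Summing over pairs of particles gives $\E[1-e^{-\tau}]\ge0$, where $\tau=\tau(X,Y)$. The function $t-1+e^{-t}$ is nonnegative on $\R$, and is at least $1$ for $t\ge2$. Therefore
\[
\Prob(\tau\ge2)\le\E[\tau-1+e^{-\tau}]\le\E\tau .
\]
By \eqref{eq:pair}, $S^{-1}\E[Y\mid i]=HX/T-\nabla\Phi(X)+\zeta_i$. Also, $\E|AX''|^2\le CLT^4$ by \eqref{eq:moments} and the definition of $r$. With \eqref{eq:residual}, it follows that
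\[
2\E\tau\le T^{-1}\E|AX''|^2+\E|AX''|+\E[|X||\zeta_i|]\le CLT^2 .
\]
Since $\tau(x,x)\ge|x''|^2/2$, we obtain $\Prob(i=j,\ |X''|\ge2)\le CLT^2$.

\textbf{Leading coordinates.} Apply \eqref{eq:tail} on a $1/2$-net of the unit sphere of $\R^r$ with at most $5^r$ points. This gives
\[
\Prob(|X'|>4\sqrt L+2t)\le5^re^{-t^2/4}=T^2\qquad\text{for } t^2=4r\log5+8\log(1/T).
\]

\textbf{Remaining particles.} If $|x_i''|<2$ and $|x_i'|\le4\sqrt L+2t$, then \eqref{eq:basic} gives $k(x_i,x_i)\le e^{C(L+r)}T^{-C}$. We also need a lower bound on $F$. Since $\int\phi_x\gamma=1$, inequality \eqref{eq:transfer} with $t_i=e^{-\Phi(x_i)/2}$ yields
\[
N^2\le\Big\|\sum_i\phi_{x_i}\Big\|_\gamma^2\le\kappa e^F\,\E e^{-\Phi(X)}\le\kappa e^Fe^{CL}.
\]
The sum of $Q_{ii}$ over the remaining particles is therefore at most $\kappa e^{C(L+r)}T^{-C}/N$. As $\kappa\le\det(I+H/T)^{1/2}$, this is at most $T^2$ when $C_0\ge C+2$. Adding the three contributions proves the lemma.
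\end{proof}

\subsection{Proof of the Fisher information bound}
Write $\gI=\gI_\pi(q)$, which is finite because $q$ is a finite Gaussian mixture. The definitions give
\[
0\preceq\Lambda\preceq S,\quad 0\preceq I-D\preceq D^{-1}-I\preceq S,\quad \Tr\Theta\le2\eps/T,\quad \Tr(\Theta S^{-1})\le2L/T.
\]
We bound the three terms of \eqref{eq:identity}.

\textbf{Stability term.} By near stability, \eqref{eq:residual} and \eqref{eq:Nlarge},
\[
e^{-F}\sum_i\gL_ie^F\ge\sum_i\Tr(\Theta\nabla_{x_i}^2F)-\E[(X+\Theta\nabla\Phi(X))\cdot\zeta_i]\ge-\frac{\Tr\Theta}N-CT^2\ge-C\eps .
\]

\textbf{Self-interaction term.} Let $p=\Prob(i=j)$. We have $\nabla V(x)^\top\Theta\nabla V(x)\le2x^\top\Theta x+2L$. By Cauchy--Schwarz, \eqref{eq:moments} and Lemma~\ref{lem:diag}, this term is at most
\[
p\,(4L/T+2L)+C\sqrt p\,L\Tr\Theta\le CL^2\eps .
\]

\textbf{Bias term.} First, $|U_I-U_\Theta|\le\Tr(H\Lambda)\le\eps$. Next, $U_I(x)=w(Ax)$ with
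\[
w(y)=\tfrac14|A^\top\nabla f(y)|^2-\tfrac12\Tr\big(A^\top\nabla^2f(y)A\big)+\tfrac12y\cdot\nabla f(y).
\]
Assumption~\ref{ass} gives $|\nabla w(y)|+\|\nabla^2w(y)\|\le C(L+|y|)$, and hence
\begin{equation}\label{eq:taylor}
|w(y')-w(y)-\nabla w(y)\cdot(y'-y)|\le C(L+|y|+|y'|)\,|y'-y|^2.
\end{equation}
Realize $Z$ as $D^{-1}Z_0$, where $Z_0=\bar X+(S/2)^{1/2}\xi$ and $\xi$ is an independent standard Gaussian vector. By \eqref{eq:convex} and \eqref{eq:moments}, the vectors $AX$, $A\bar X$, $AZ_0$ and $AZ$ have sub-Gaussian norm at most $CL$, and
\[
\|A(X-\bar X)\|_{\psi_2}+\|A(Z_0-\bar X)\|_{\psi_2}\le C\sqrt\eps,\qquad \|A(Z-Z_0)\|_{\psi_2}\le C\sqrt{L\eps}.
\]
Both $X-\bar X$ and $Z_0-\bar X$ have mean zero given $\bar X$. Applying \eqref{eq:taylor} at $y=A\bar X$ therefore gives $|\E w(AZ_0)-\E w(AX)|\le CL\eps$. Applying it at $y=AZ$ gives
\[
\big|\E w(AZ)-\E w(AZ_0)-\E[b(Z)\cdot Z]\big|\le CL^2\eps,\qquad b(z)=(I-D)A^\top\nabla w(Az).
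\]
Integration by parts against $q$ shows that
\[
\E[b(Z)\cdot Z]=\E\Big[\Big(\nabla\cdot b-b\cdot\nabla\Phi+b\cdot\nabla\log\frac q\pi\Big)(Z)\Big].
\]
Since $H(I-D)\preceq HS\preceq TI$ and $\Tr(HS)\le\eps$, we have
\[
|\nabla\cdot b|\le\eps\|\nabla^2w\|,\qquad |b\cdot\nabla\Phi|\le T|\nabla w|,\qquad |b|\le\sqrt T\,|\nabla w|.
\]
Hence $|\E[b(Z)\cdot Z]|\le CL\eps+CL\sqrt{T\gI}$.

Altogether, $\gI\le CL^2\eps+CL\sqrt{T\gI}$. As $T\le\eps$, this gives $\gI\le CL^2\eps$. The log-Sobolev inequality completes the proof of \eqref{eq:fisher}. \qed

\subsection{Proof of the Wasserstein bound}
Integration by parts under $\pi$ gives $\E_\pi z_l^2\le1+(h_l\E_\pi z_l^2)^{1/2}$. Thus $\E_\pi z_l^2\le2+h_l$, and $\E_\pi|Az|^2\le2L^2$. Let $\varphi:\R^m\to\R$ be $1$-Lipschitz with $|\varphi(0)|\le2L$. We may assume that $L\eps\le1$, since the right side of \eqref{eq:W1} is at most $1$.

Put $z_i=Dx_i+S^{1/2}\xi$, $a_i=e^{(\Phi(x_i)-\Phi(z_i))/2}$ and $\Gamma=\|g\|_\gamma\|e^{-\Phi/2}\|_\gamma$. Let $\E_\xi$ denote expectation over the standard Gaussian $\xi$ alone. By \eqref{eq:feature},
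\begin{equation}\label{eq:affinity}
\frac1\Gamma\sum_i\E_\xi[a_i\varphi(Az_i)]=\int\varphi(Az)\sqrt{q\pi}\dd z .
\end{equation}
By Cauchy--Schwarz and $\int(\sqrt q-\sqrt\pi)^2\le\KL(q\|\pi)$, the right side differs from $\E_\pi\varphi(Az)$ by at most $CL^2\sqrt{C_\pi\eps}$.

For the left side, let $u_i=|A(z_i-x_i)|\le|ASx_i|+|AS^{1/2}\xi|$. Since $|\log a_i|\le u_i/2$,
\[
\big|\E_\xi[a_i\varphi(Az_i)]-\varphi(Ax_i)\big|\le\omega_i:=(1+|\varphi(Ax_i)|)\,\E_\xi[u_ie^{u_i/2}].
\]
Set $t_i=\omega_i/\E_\xi a_i$. Jensen's inequality gives $t_i\le\omega_i\E_\xi e^{u_i/2}$. When $i\sim\nu$, the variable $u_i$ has sub-Gaussian norm at most $C\sqrt{L\eps}\le C$, and $1+|\varphi(Ax_i)|$ has sub-Gaussian norm at most $CL$. H\"older's inequality then gives $\E t_i^2\le CL^3\eps$. As $\E_\xi a_i=\langle\chi_{x_i},e^{-\Phi/2}\rangle_\gamma$, inequality \eqref{eq:transfer} yields
\[
\sum_i\omega_i=\Big\langle\sum_it_i\chi_{x_i},e^{-\Phi/2}\Big\rangle_\gamma\le\Gamma\,(\E t_i^2)^{1/2}\le C\Gamma L^{3/2}\sqrt\eps.
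\]
Combining this with \eqref{eq:affinity},
\[
\Big|\frac1\Gamma\sum_i\varphi(Ax_i)-\E_\pi\varphi(Az)\Big|\le\delta:=CL^2\sqrt{(1+C_\pi)\eps}.
\]
The choice $\varphi\equiv1$ gives $N/\Gamma\ge1-\delta$. Every $1$-Lipschitz $\varphi$ with $\E_\pi\varphi(Az)=0$ has $|\varphi(0)|\le2L$. If $\delta\le1/2$, it therefore satisfies $|N^{-1}\sum_i\varphi(Ax_i)|\le2\delta$. Kantorovich duality proves \eqref{eq:W1}. \qed

\section{Proofs for the Dynamics}
Let $\gK=\{\tX:\max_i|x_i|<5\sqrt\Omega\}$. By \eqref{eq:basic}, the initial energy is at most $2\Omega$, we always have $F\ge-\Omega$, and
\begin{equation}\label{eq:sublevel}
F(\tX)\le3\Omega\quad\Longrightarrow\quad\max_i|x_i|\le4\sqrt\Omega .
\end{equation}

\subsection{Descent and convergence}\label{app:conv}
\begin{lemma}\label{lem:descent}
If $\eta\le c_0T/\Omega$ with $c_0$ small enough, then on $\gK$ the Jacobian $\Psi'$ is invertible and
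\[
F(\Psi(\tX))\le F(\tX)-\tfrac12\nabla F(\tX)^\top\gG(\tX)\nabla F(\tX).
\]
\end{lemma}
\begin{proof}
On $\gK$, we have $|V(x_i)|\le C\Omega$ and $|\nabla V(x_i)|\le C\sqrt\Omega$. From $P_{ij}\le k(x_i,x_j)/k(x_i,x_i)$, we get $\sum_jP_{ij}e^{\|x_i-x_j\|_S^2/4}\le e^{C\Omega}$. Jensen's inequality then gives $\sum_jP_{ij}e^{\|x_i-x_j\|_S^2/(4\Omega)}\le C$. Hence
\begin{equation}\label{eq:b}
\sum_jP_{ij}b_{ij}^2e^{b_{ij}}\le C,\qquad b_{ij}=1+\|x_i-x_j\|_S/\sqrt\Omega .
\end{equation}
Let $\ell_{ij}=\log k(x_i,x_j)$. For a direction $u=(u_1,\dots,u_N)$, write $m_{ij}=\|u_i\|_S+\|u_j\|_S$. By \eqref{eq:basic},
\begin{equation}\label{eq:ell}
|\partial_u\ell_{ij}|\le C\sqrt\Omega\,b_{ij}m_{ij}\ \text{ on }\gK,\qquad |\partial_u^2\ell_{ij}|\le m_{ij}^2\ \text{ everywhere}.
\end{equation}

Take $u=\Psi(\tX)-\tX$. Then $\|u_i\|_S\le C\alpha\sqrt\Omega\le Cc_0/\sqrt\Omega$ by \eqref{eq:b}. For small $c_0$, the increment $\Delta_{ij}$ of $\ell_{ij}$ satisfies $|\Delta_{ij}|\le C\sqrt\Omega\,b_{ij}m_{ij}\le b_{ij}$. Using \eqref{eq:b}, \eqref{eq:ell} and the symmetry of $Q$,
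\[
F(\Psi(\tX))-F(\tX)=\log\E e^{\Delta_{ij}}\le\E\big[\Delta_{ij}+\Delta_{ij}^2e^{|\Delta_{ij}|}\big]\le\nabla F\cdot u+C\Omega\sum_i\nu_i\|u_i\|_S^2 .
\]
By \eqref{eq:grad}, $-\nabla F\cdot u=\nabla F^\top\gG\nabla F=\alpha^{-1}\sum_i\nu_i\|u_i\|_S^2$. The descent estimate follows when $C\Omega\alpha\le1/2$.

For invertibility, differentiate $S\zeta_i=S\nabla V(x_i)-\sum_jP_{ij}(x_i-x_j)$ in a direction with $\max_j\|u_j\|_S\le1$. We have $\partial_uP_{ij}=P_{ij}(\partial_u\ell_{ij}-\sum_lP_{il}\partial_u\ell_{il})$. Thus \eqref{eq:basic}, \eqref{eq:b} and \eqref{eq:ell} give $\|\partial_u(S\zeta_i)\|_S\le C\Omega$. In the norm $\max_j\|u_j\|_S$, the operator $\Psi'-I$ therefore has norm at most $C\Omega\alpha\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
By Lemma~\ref{lem:descent}, the iterates $\tX^{(n)}$ stay in the compact set $\{F\le2\Omega\}\subset\gK$. There, $\gG$ is bounded and uniformly positive definite. Hence, for some $a>0$,
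\[
F(\tX^{(n)})-F(\tX^{(n+1)})\ge a\,|\nabla F(\tX^{(n)})|\,|\tX^{(n+1)}-\tX^{(n)}|,
\]
and equality of consecutive energies implies equality of the iterates. By \cite[Thm.~3.2]{absil}, a bounded sequence with these two properties converges when $F$ is analytic. The limit is a fixed point of $\Psi$, so $\nabla F$ vanishes there.

We exclude unstable limits by the argument of \cite{lee}. At a critical point, $\Psi'=I-\gG\nabla^2F$ is similar to $I-\gG^{1/2}\nabla^2F\,\gG^{1/2}$. If $\nabla^2F\not\succeq0$, it has an eigenvalue larger than $1$. The center-stable manifold theorem \cite[Thm.~III.7]{shub} then provides a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unstable critical points in $\gK$. An orbit converging to one of these points must enter one of the corresponding null sets. Since $\Psi$ is a local diffeomorphism on $\gK$, preimages in $\gK$ of null sets are null. The exceptional initializations thus form a null set.
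\end{proof}

\subsection{Proof of the iteration count}\label{app:count}
We adapt the coupling argument of \cite{jin} to the variable matrix $\gG$. Here $R^2=\log N$, so $\Omega\le3\log N$. On $\gK$, we have $\nu_i\ge Q_{ii}\ge N^{-C}$. Also, $\|S^{-1}\|\le N$, and the first three derivatives of each $\ell_{ij}$ have Euclidean operator norm at most $N^C$.

Both $F$ and $F+\log\nu_i$ are log-sum-exps of the $\ell_{ij}$, so their first three derivatives obey bounds of the same form. By \eqref{eq:grad} and Lemma~\ref{lem:descent}, there is $K=N^{C_1}\ge N^2$, with $C_1$ universal, such that on $\gK$
\begin{gather*}
K^{-1}I\preceq\gG\preceq KI,\qquad |\nabla F|,\ \|\gG'\|,\ \|\Psi'\|,\ \|\Psi''\|\le K,\\
\max_i|\zeta_i|\le K|\Psi(\tX)-\tX|,\qquad F(\Psi(\tX))\le F(\tX)-K^{-1}|\Psi(\tX)-\tX|^2 .
\end{gather*}
Choose
\begin{equation}\label{eq:round}
n=\lceil8K^2\log(1/\sigma)\rceil,\qquad \varrho=\frac1{9K^3n},\qquad \vartheta=\frac{\varrho^2}{8Kn}.
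\end{equation}
For $\sigma\le(Nd)^{-C}$ with $C$ large, we have $K\sigma\le\vartheta$ and $1+3\Omega/\vartheta\le1/\sigma$.

Each round starts with energy at most $2\Omega$, and the perturbation adds at most $K\sigma\le1$. By \eqref{eq:sublevel}, all iterates lie in $\gK$, as does the ball of radius $\varrho$ about each starting point. There are at most $1+3\Omega/\vartheta$ rounds, which gives the stated count. It remains to show that a round starting from a configuration $\bar\tX$ that is not nearly stable stops with probability at most $\sigma^2$.

Suppose that some perturbation makes this round stop, with iterates $\tX_0,\dots,\tX_n$. Then
\[
\sum_{t<n}|\tX_{t+1}-\tX_t|^2\le K(\vartheta+K\sigma)\le2K\vartheta,\qquad\text{so}\qquad |\tX_t-\bar\tX|\le\sigma+\sqrt{2Kn\vartheta}\le\varrho .
\]
In particular, $|\Psi(\bar\tX)-\bar\tX|\le K\sigma+\varrho\le2\varrho$. At $\bar\tX$, both $\max_i|\zeta_i|$ and $|\nabla F|$ are therefore at most $2K\varrho\le1/N$. It follows that $\nabla^2F(\bar\tX)$ has an eigenvalue below $-N^{-2}$.

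Let $J=I-\gG(\bar\tX)\nabla^2F(\bar\tX)$. This matrix is self-adjoint for the norm $|u|_*=|\gG(\bar\tX)^{-1/2}u|$, and its operator norm is $\mu\ge1+K^{-2}$. Choose an eigenvector $u$ with eigenvalue $\pm\mu$ and $|u|=1$. On the ball of radius $\varrho$ about $\bar\tX$,
\[
\|\Psi'-J\|_*\le K\|\Psi'-J\|\le K(K\varrho+2K^2\varrho)\le\frac1{3n}.
\]
Consider two perturbations that differ by $su$, with $s\in\R$, and that both make the round stop. Their $n$-th iterates differ by $(J+E_n)\cdots(J+E_1)su$, where $\|E_t\|_*\le1/(3n)$. Expanding the product, this difference has $|\cdot|_*$ norm at least
\[
\Big(2\mu^n-\big(\mu+\tfrac1{3n}\big)^n\Big)|su|_*\ge\tfrac12\mu^n|su|_*\ge\tfrac12\sigma^{-4}|su|_*.
\]
Its Euclidean norm is at most $2\varrho$, so $|s|\le4K\varrho\sigma^4\le\sigma^4$.

The stopping perturbations thus meet each line parallel to $u$ in a set of length at most $\sigma^4$. The ratio of the volumes of the unit balls in dimensions $Nd-1$ and $Nd$ is at most $\sqrt{Nd}$. The round therefore stops with probability at most $\sigma^3\sqrt{Nd}\le\sigma^2$. A union bound over at most $1/\sigma$ rounds proves Theorem~\ref{thm:count}. \qed

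\section{Proof of Collapse Without Preconditioning}\label{app:collapse}
We use the coordinates of Proposition~\ref{prop:collapse}, so $S=TI$. The dilation $x\mapsto\sqrt\beta\,x$ reduces the claim to $\beta=1$. Relations \eqref{eq:pair} and \eqref{eq:budget} hold for any $V$ and $S$. At an equilibrium, they give $0\le V(x_i)\le2\log N$, and hence
\[
|x_i|^2\le4\log N,\qquad P_{ij}\le Ne^{-|x_i-x_j|^2/(4T)}.
\]
Let $v=\E X_1^2$, where subscripts on $X$ and $Y$ denote coordinates. By \eqref{eq:pair}, $\E(X_1-Y_1)^2=4Tv$.

For $l\ge2$, add $s$ times the first coordinate of each particle to its $l$-th coordinate. The first two derivatives of $\log k(X,Y)$ at $s=0$ are
\[
\ell_l'=\frac{X_1X_l+Y_1Y_l}2-\frac{(X_1-Y_1)(X_l-Y_l)}{2T},\qquad \ell_l''=\frac{X_1^2+Y_1^2}2-\frac{(X_1-Y_1)^2}{2T}.
\]
We have $\E\ell_l''=-v$, so stability requires $v\le\E(\ell_l')^2$. Summing over $l$,
\begin{equation}\label{eq:shear}
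(d-1)v\le8v\log N+\frac1{2T^2}\E\big[(X_1-Y_1)^2|X-Y|^2\big].
\end{equation}
Put $\lambda=4\log(eN^2/T)\ge4$. Pairs with $|X-Y|^2\le\lambda T$ contribute at most $4\lambda T^2v$ to the last expectation. Since $te^{-t/4}$ decreases for $t\ge4$, the other pairs satisfy, for each $i$,
\[
\sum_{j:\,|x_i-x_j|^2>\lambda T}P_{ij}|x_i-x_j|^2\le N^2T\lambda e^{-\lambda/4}\le\lambda T^2 .
\]
By $(X_1-Y_1)^2\le2X_1^2+2Y_1^2$ and exchangeability, they also contribute at most $4\lambda T^2v$. Thus \eqref{eq:shear} gives
\[
(d-1)v\le(8\log N+4\lambda)v\le5\lambda v.
\]
The hypothesis is $d-1>5\lambda$, so $v=0$. As every $\nu_i$ is positive, all first coordinates vanish. \qed

\end{document}
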